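# Edgington's Confidence Interval for Two Studies: A Case-Free Proof of the Width Comparison with Fixed-Effect Meta-Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

For two studies, the confidence interval from Edgington's sum of *p*-values may be narrower or wider than the fixed-effect interval. Pawel et al. recently gave sufficient conditions for each outcome. Their proof locates the crossing point of the two *p*-value functions and distinguishes cases according to its position. Here, we obtain their width bounds and conditions without the crossing point and without cases. One inequality for weighted means, applied at each confidence limit, encloses Edgington's interval between two explicit intervals, and the conditions follow by comparing lengths. The argument treats weighted and unweighted sums together and needs weaker assumptions than the original.

> **Highlights**
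>
> **What is already known**
> - The $Q$-statistic and the ratio of the standard errors give sufficient conditions for Edgington's interval to be narrower or wider than the fixed-effect interval.
> - The existing derivation depends on whether the *p*-value functions are "well-separated", with further cases in each regime.
>
> **What is new**
> - The underlying width bounds follow in a few lines from a single inequality.
> - Equal standard errors need no separate treatment, and the side conditions for a wider interval can be dropped.
>
> **Potential impact**
> - Two properties observed in 1226 meta-analyses are guaranteed: the unweighted 95% interval contains both estimates, and it stays within the range of the study-specific intervals.

## 1 Introduction

Two studies carry little information about heterogeneity, which makes methods that avoid estimating it attractive. One such method adds the study-specific *p*-values, as proposed by Edgington [1], and inverts the resulting test to obtain a confidence interval (CI) [2]. The *p*-values may also be weighted [3]. Unlike the fixed-effect CI, Edgington's CI responds to disagreement between the studies [4], but its limits generally have no closed form.

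Pawel et al. [5] evaluated the method on 1226 two-study meta-analyses. Their main mathematical result [5, Section 2.3 and Appendix C] bounds the width of Edgington's CI and gives sufficient conditions for it to be narrower or wider than the fixed-effect CI. The proof first determines which *p*-value function is the larger one at each confidence limit. For this purpose it computes the point where the functions cross, and calls them well-separated if that point is not inside the CI. The well-separated regime is then divided according to the order of the estimates and the side of the crossing, and the other regime according to the order of the standard errors. Finally, the conditions for a narrower CI from the two regimes are shown to fit together. We know of no other derivation.

This paper shows that one never has to determine which *p*-value function is larger. It suffices that one of them is at least as large as their weighted mean.

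The ingredients are familiar. Pawel et al. [5] already bound the weighted sum by dropping a term or by passing to the larger *p*-value, separately within each of their cases. Held et al. [3] drop a term to obtain necessary conditions for replication success. Our outer bound is an instance of the standard fact that a quantile of a mixture lies between the component quantiles [6, Lemma 4.2; 7, Proposition A.4]. Inverting the maximum of two *p*-value functions is also how Pawel, Roos and Held [4, Section 2.1] obtain confidence limits for the two-trials rule. Our contribution is the observation that these steps, taken directly at the confidence limits, replace the whole case analysis. The proof does not invoke any of the cited results.

Section 2 defines the CI and states the bounds and conditions. Section 3 gives a numerical illustration, and Section 4 discusses scope and limitations. The complete proof is in Appendix A.

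## 2 Methods

Study $i\in\{1,2\}$ reports an estimate $\hat\theta_i$ with standard error $\sigma_i>0$. Its one-sided *p*-value function is
$$p_i(\mu)=\Phi\{(\mu-\hat\theta_i)/\sigma_i\},$$
with $\Phi$ the standard normal distribution function. We write $z_q=\Phi^{-1}(q)$ and
$$d=|\hat\theta_1-\hat\theta_2|,\qquad Q=\frac{d^2}{\sigma_1^2+\sigma_2^2},\qquad r=\frac{\sigma_1}{\sigma_2}.$$
With $z=z_{1-\alpha/2}$, the inverse-variance fixed-effect CI at level $1-\alpha$ has width
$$W_{\mathrm{FE}}=\frac{2z\,\sigma_1\sigma_2}{\sqrt{\sigma_1^2+\sigma_2^2}}.$$

### 2.1 Edgington's confidence interval

Take weights $0<w_1\le w_2$. Only their ratio matters, so we scale them to satisfy $w_1+w_2=1$. The unweighted method has $w_1=w_2=1/2$. The combined *p*-value is $F\{s(\mu)\}$, where
$$s(\mu)=w_1p_1(\mu)+w_2p_2(\mu)$$
and $F$ is the distribution function of $w_1V_1+w_2V_2$ for independent standard uniform variables $V_1,V_2$. The function $s$ increases continuously and strictly from 0 to 1. Edgington's CI $[L,U]$ is defined by $F\{s(L)\}=\alpha/2$ and $F\{s(U)\}=1-\alpha/2$, and its width is $W=U-L$.

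Throughout, we assume $0<\alpha<w_1/w_2$. Then $c=\sqrt{\alpha w_1w_2}$ satisfies $c<w_1\le 1/2$. Hence $F(c)$ is the area of a right triangle with legs $c/w_1$ and $c/w_2$, which is $\alpha/2$. By symmetry $F(1-c)=1-\alpha/2$, so
$$s(L)=c,\qquad s(U)=1-c. \tag{1}$$
The results are expressed through the constants
$$a=-z_c>0,\qquad b_i=-z_{c/w_i}.$$
For the unweighted method, $a=-z_{\sqrt{\alpha/4}}$ and both $b_i$ equal $b=-z_{\sqrt\alpha}$.

### 2.2 Bounds on the limits and the width

Edgington's CI satisfies
$$
\begin{aligned}
\min_i(\hat\theta_i-a\sigma_i)&\le L<\min_i(\hat\theta_i-b_i\sigma_i),\\
\max_i(\hat\theta_i+b_i\sigma_i)&<U\le\max_i(\hat\theta_i+a\sigma_i),
\end{aligned}\tag{2}
$$
and consequently
$$
\max\{d+b_1\sigma_1+b_2\sigma_2,\;2b_1\sigma_1,\;2b_2\sigma_2\}
<W\le
\max\{d+a\sigma_1+a\sigma_2,\;2a\sigma_1,\;2a\sigma_2\}. \tag{3}
$$
The upper bound in (3) is strict unless the studies have the same estimate and the same standard error. Appendix A.1 proves these statements.

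Display (3) contains the width bounds of Pawel et al. [5, Appendix C.1], who assume $\alpha<w_1/(4w_2)$ and $\sigma_1\ne\sigma_2$. The first entry on the right is the largest exactly when $d\ge a|\sigma_1-\sigma_2|$, which is their criterion for well-separation. In that regime their bounds are the first entries of the two maxima. In the other regime they are $2b_j\sigma_j$ and $2a\sigma_j$, where $j$ is the study with the larger standard error.

### 2.3 Comparison with fixed-effect meta-analysis

Define
$$g(u,v)=z\,\frac{2r}{1+r^2}-\frac{ur+v}{\sqrt{1+r^2}}.$$
Edgington's CI, weighted or unweighted, is **strictly narrower** than the fixed-effect CI if
$$Q<g(a,a)^2\quad\text{and}\quad\max\{r^2,r^{-2}\}<\frac{z^2}{a^2}-1. \tag{4}$$
It is **strictly wider** if
$$\sqrt Q\ge g(b_1,b_2)\quad\text{or}\quad b_1\sqrt{1+r^2}\ge z\quad\text{or}\quad b_2\sqrt{1+r^{-2}}\ge z. \tag{5}$$
In particular, for the unweighted method with $\alpha<1/4$, it is strictly wider if any one of the following holds:
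$$Q>g(b,b)^2,\qquad \max\{r^2,r^{-2}\}>\frac{z^2}{b^2}-1,\qquad Q>(z-\sqrt2\,b)^2. \tag{6}$$
Appendix A.2 derives these conditions from (3).

Condition (4) is the one in [5, Section 2.3] and, for general weights, in [5, Appendix C.2]. The first two conditions in (6) are those of [5, Appendix C.3], where each is accompanied by a second inequality specifying the regime. The last two are also the thresholds in $r$ alone and in $Q$ alone given there. Condition (5) supplies the weighted version, which [5] mentions but does not write out.

The bounds (2) also explain two empirical findings in [5, Table 2]:

- If $\alpha\le w_1/(4w_2)$, then $b_1,b_2\ge0$, so the CI contains both estimates. For well-separated functions this is already visible in [5, Appendix C.1].
- Since $w_1>\alpha w_2$, we have $c>\alpha w_2\ge\alpha/2$ and thus $a<z$. The CI therefore stays within the range spanned by the study-specific CIs $\hat\theta_i\pm z\sigma_i$.

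## 3 Application to 95% confidence intervals

For the unweighted method with $\alpha=0.05$, the constants are $z\approx1.960$, $a\approx1.217$ and $b\approx0.760$. The threshold for $Q$ in (4) is about $0.057$ at $r=1$ and $0.046$ at $r=1.2$. In (6), the threshold for $\max\{r,1/r\}$ is about $2.377$, and the one for $Q$ alone is about $0.783$. These round to the values $0.06$, $0.05$, $2.38$ and $0.78$ reported in [5].

Table 1 applies (2) to the example in [5, Appendix A], which has estimates $0.2$ and $-3.2$ and standard errors $1.3$ and $0.79$. Here $Q\approx5.0$, and the inner bounds nearly coincide with the reported limits. For the unweighted method, (3) gives $W>4.98$, whereas $W_{\mathrm{FE}}\approx2.65$.

**Table 1:** Bounds from (2) and numerical 95% limits reported in [5], rounded to three decimals.

| Weights | Bounds on $L$ | Reported $L$ | Bounds on $U$ | Reported $U$ |
|---|---|---|---|---|
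| Equal | −4.161 to −3.800 | −3.803 | 1.188 to 1.782 | 1.188 |
| Inverse standard error | −4.176 to −3.940 | −3.942 | 0.931 to 1.805 | 0.931 |

## 4 Discussion

The comparison of Edgington's CI with the fixed-effect CI rests on one property of a weighted mean of two positive numbers: it exceeds each weighted term and is at most the larger number. Well-separation plays no part in the proof. It only records which entry of the upper bound in (3) is largest, so there are no regimes to analyze or to join afterwards.

The proof of (2) also applies unchanged to $k$ studies with positive weights summing to one. One takes $c$ to be the $\alpha/2$ quantile of $\sum_{i=1}^k w_iV_i$ and assumes $c<\min_i w_i$.

Two limitations are shared with the original result. The conditions are sufficient rather than necessary, so some pairs $(Q,r)$ remain undecided. They also refer to the inverse-variance fixed-effect CI and do not cover the Mantel–Haenszel CI.

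## Appendix A: Proof of the bounds and conditions

### A.1 Limits and width

By (1), $c$ is the weighted mean of the positive numbers $p_1(L)$ and $p_2(L)$. Therefore
$$\max_i\,w_i\,p_i(L)\;<\;c\;\le\;\max_i\,p_i(L).$$
The left inequality says that $L<\hat\theta_i-b_i\sigma_i$ for every $i$. The right one says that $L\ge\hat\theta_i-a\sigma_i$ for some $i$. This is the first line of (2). The numbers $1-p_i(U)=\Phi\{(\hat\theta_i-U)/\sigma_i\}$ also have weighted mean $c$, so the same inequality gives the second line.

Subtracting the two lines gives (3), because for any real $h_1,h_2$,
$$\max_i(\hat\theta_i+h_i)-\min_j(\hat\theta_j-h_j)=\max_{i,j}(\hat\theta_i-\hat\theta_j+h_i+h_j)=\max\{d+h_1+h_2,\;2h_1,\;2h_2\}.$$

For strictness, suppose that the upper bound in (3) is attained. Then both weak inequalities in (2) are equalities. From $L=\min_i(\hat\theta_i-a\sigma_i)$ we get $p_i(L)\le c$ for both $i$, and since their weighted mean is $c$, both equal $c$. Thus $L=\hat\theta_i-a\sigma_i$ for both $i$, and likewise $U=\hat\theta_i+a\sigma_i$. Both studies then have estimate $(L+U)/2$ and standard error $W/(2a)$. ∎

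### A.2 Narrower and wider CIs

We compare the entries of (3) with $W_{\mathrm{FE}}$. By the definitions of $Q$, $r$ and $g$,
$$
\frac{d+u\sigma_1+v\sigma_2-W_{\mathrm{FE}}}{\sqrt{\sigma_1^2+\sigma_2^2}}=\sqrt Q-g(u,v),\qquad
\frac{2\sigma_1}{W_{\mathrm{FE}}}=\frac{\sqrt{1+r^2}}{z},\qquad
\frac{2\sigma_2}{W_{\mathrm{FE}}}=\frac{\sqrt{1+r^{-2}}}{z}. \tag{7}
$$

*Condition (4).* By (7), the second inequality in (4) says that $2a\sigma_1$ and $2a\sigma_2$ are below $W_{\mathrm{FE}}$. So is their average $a\sigma_1+a\sigma_2$, which means $g(a,a)>0$. The first inequality in (4) therefore gives $\sqrt Q<g(a,a)$, that is, $d+a\sigma_1+a\sigma_2<W_{\mathrm{FE}}$. All three entries on the right of (3) are below $W_{\mathrm{FE}}$, so $W<W_{\mathrm{FE}}$.

*Condition (5).* By (7), each alternative says that one entry on the left of (3) is at least $W_{\mathrm{FE}}$. Hence $W>W_{\mathrm{FE}}$.

*Condition (6).* Here $\alpha/2<\sqrt\alpha<1/2$, so $0<b<z$. Each of the first two inequalities implies (5) on rearranging and taking square roots. For the third, put $t=(1+r)/\sqrt{1+r^2}$, so that $t^2=1+2r/(1+r^2)$ and $1<t\le\sqrt2$. Then
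$$g(b,b)=z(t^2-1)-bt\le z-\sqrt2\,b,$$
because the quadratic has derivative $2zt-b>0$ on $[1,\sqrt2]$. Thus $Q>(z-\sqrt2\,b)^2$ gives $\sqrt Q>g(b,b)$, and (5) holds again. ∎
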